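\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\NMF}{\mathrm{NMF}}
\newcommand{\Pfa}{P_{\mathrm{fa}}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A Detection Threshold for the Normalized Matched Filter in Stationary Gaussian Noise of Arbitrary Unknown Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized matched filter (NMF) is attractive for sonar because its detection threshold can be set without measuring the ambient noise. This property is established for white noise, whereas sea noise is coloured and carries spectral lines. We prove that a threshold of the same kind exists for stationary Gaussian noise of arbitrary unknown spectrum. Let $N$ be the product of the buffer duration and the noise-equivalent bandwidth of the waveform. For every waveform, every buffer length and every such noise, the probability that the squared output of the complex NMF exceeds $\tau$ is at most $ze^{1-z}$ whenever $z=\frac89N\tau\geq1$. For real signals the bound is the square root of this expression. The factor $8/9$ cannot be replaced by a number greater than one. It can be replaced by one for the cell-averaging detector, and for complex linear chirps in the limit of large $N$ with $N\tau$ fixed. The proof rests on an inequality between the inverse and the determinant of a Toeplitz matrix. We also bound the probability of a miss over all spectra of a given total power, which yields a guaranteed receiver operating characteristic. For long complex linear chirps and a target false alarm probability of $10^{-4}$, our threshold is within 2~dB of the lowest one that is valid for all spectra, while the white-noise threshold can give twelve times the target probability.
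\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Echo sounders, active sonars, positioning systems and underwater modems all start by deciding whether a buffer of samples contains a known waveform. The decision is usually made by comparing the output of a matched filter with a threshold, which must be chosen to meet a target probability of false alarm. At sea this is difficult. The noise comes from wind, shipping and machinery, its spectrum is far from flat, and both its level and its shape change during operation \cite{Burdic}.

One solution is to learn the noise. The adaptive detectors of \cite{Kelly} and \cite{Kraut} estimate the covariance matrix from noise-only buffers, and their guarantees require these buffers to share the covariance of the tested one, at least up to scale. Another solution is to divide the output of the matched filter by the norm of the tested buffer. The result is the \textit{normalized matched filter} (NMF), which needs no training data and is invariant to the noise level \cite{Scharf}.

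In \cite{Diamant}, Diamant proposed the NMF for hydroacoustic signals on the ground that its threshold is determined by the time-bandwidth product alone, and developed expressions for its receiver operating characteristic (ROC). That analysis assumes white Gaussian noise. Coloured noise is treated by whitening, which again requires the covariance matrix. Yet the simulations in \cite{Diamant} show that, for a chirp, the false alarm rate changes little under a strong carrier or under recorded sea noise. This raises the question on which the case for the NMF rests. Is there a useful threshold, depending only on the time-bandwidth product, that is valid \textit{whatever the noise spectrum is}?

Related questions have been studied in statistics, where the real NMF is equivalent to the $t$ statistic of a regression on a single variable. In \cite{Bakirov}, Student's critical values are shown to remain valid at small levels for independent Gaussian observations of unequal variances. The effect of serial correlation on regression tests is examined in \cite{Watson}. In \cite{PP16}, it is shown that tests designed to be robust to autocorrelation often have size one. Closest to our question is \cite{PP18}, which gives conditions for the existence of a critical value that is valid for all stationary Gaussian errors, and a numerical search for it. We are not aware of a closed form for such a value, or of a result showing that it can be close to the white-noise one.

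In this paper we answer the question for stationary Gaussian noise. Let $N$ be the buffer duration times the noise-equivalent bandwidth of the waveform, and let $\tau$ be the threshold on the squared NMF. Our main result, Theorem~\ref{t:main}, states that for complex signals
\begin{equation}
\Pfa\leq ze^{1-z}\qquad\text{whenever}\quad z=\tfrac89N\tau\geq1\;.
\label{e:intro}
\end{equation}
The bound is not asymptotic. It holds for every waveform and places no condition on the smoothness, the dynamic range or the number of lines of the noise spectrum. A waveform of flat spectrum in white noise has $\Pfa\approx e^{-N\tau}$, so complete ignorance of the spectrum costs at most one ninth of this exponent. We remove that loss for the cell-averaging detector (Theorem~\ref{t:cell}) and, in the large-$N$ limit, for complex linear chirps (Theorem~\ref{t:chirp}). We do not know whether it can be removed for every waveform. Theorem~\ref{t:pd} completes the ROC with a bound on the probability of detection.

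The main step is Proposition~\ref{p:toeplitz}. In terms of estimation, it bounds the error in estimating any linear functional of a stationary process, observed over a finite window in white noise, by the information gained per sample times the spectral peak of the functional. For the last sample of the window this is a classical relation between filtering error and mutual information \cite{Duncan}. For other single samples the error is known as the ridge leverage score. In \cite{Avron}, in continuous time, it is bounded for arbitrary spectra in terms of the effective dimension, with a factor that grows towards the ends of the window. Our application needs functionals spread over the whole window, and a constant close to one, since the constant enters the exponent of (\ref{e:intro}).

The paper proceeds as follows. Section~\ref{sec:model} describes the system model. Section~\ref{sec:analysis} proves the bounds on the probabilities of false alarm and of detection. Section~\ref{sec:performance} evaluates the resulting thresholds and treats departures from the noise model, and Section~\ref{sec:conclusions} concludes. Table~\ref{l:notation} lists the main symbols.

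\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline\hline
Notation & Explanation\\
\hline
$y,\ s,\ n$ & received buffer, unit-norm reference waveform, noise\\
$K$ & number of samples in the buffer\\
$\Sigma,\ \sigma^2$ & covariance matrix of the noise, noise power per sample\\
$M$ & peak of the energy spectrum of $s$\\
$N=K/M$ & time-bandwidth product\\
$\tau$ & threshold on the squared output of the NMF\\
$\nu$ & $1$ for complex signals, $1/2$ for real signals\\
$\Lambda(z)$ & $ze^{1-z}$\\
$\Pfa,\ P_D$ & probabilities of false alarm and of detection\\
\hline
\end{tabular}
\caption{Main symbols}
\label{l:notation}
\end{table}

\section{System Model}\label{sec:model}

The receiver holds $K$ samples, indexed by $0,\ldots,K-1$, and decides between
\begin{equation}
H_0:\ y=n\;,\qquad H_1:\ y=cs+n\;.
\label{e:hypo}
\end{equation}
The waveform $s$ is known and has Euclidean norm $\|s\|=1$, and the amplitude $c$ is unknown. A detection is declared when $\NMF^2>\tau$, where
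\begin{equation}
\NMF=\frac{|s^*y|}{\|y\|}
\label{e:NMF}
\end{equation}
and $^*$ denotes the conjugate transpose.

The noise is zero-mean, Gaussian and stationary over the buffer. Thus $\Sigma=E[nn^*]$ may be \textit{any} nonzero positive semidefinite Toeplitz matrix, including a singular one. Its diagonal entries equal $\sigma^2$. We treat two cases together. In the complex case the noise is circular and we set $\nu=1$. In the real case $s$, $c$ and $n$ are real and we set $\nu=\frac12$.

For a finite sequence $f$, write $\hat f(\theta)=\sum_kf_ke^{-\ii k\theta}$. Define
\begin{equation}
M=\max_\theta|\hat s(\theta)|^2\;,\qquad N=\frac KM\;.
\label{e:N}
\end{equation}
At sampling rate $F$, the buffer lasts $T=K/F$. The noise-equivalent bandwidth of the waveform, which is the area under its two-sided energy spectrum divided by the peak, is $W=F/M$. Hence $N=WT$. We have $1\leq N\leq K$, with $N=K$ when the spectrum of $s$ is flat. No relation between $F$ and $W$ is assumed, and the noise may occupy any part of the sampled band.

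For a positive semidefinite $K\times K$ Toeplitz matrix $A$, we use throughout
\begin{equation}
\begin{gathered}
R=I+A\;,\qquad B=AR^{-1}=I-R^{-1}\;,\\
\beta(A)=s^*Bs\;,\qquad \LD(A)=\ln\det R\;.
\end{gathered}
\label{e:defs}
\end{equation}
The matrix $B$ is positive semidefinite. The standard basis vectors are denoted by $e_0,\ldots,e_{K-1}$.

\section{Probability Distribution Analysis}\label{sec:analysis}

In this section, we bound the upper tail of the NMF under $H_0$ and its lower tail under $H_1$, uniformly over the noise spectrum. The bounds are expressed through $\Lambda(z)=ze^{1-z}$, which decreases from $1$ to $0$ on $[1,\infty)$.

\subsection{Probability of False Alarm}\label{sec:pfa}

\begin{theorem}\label{t:main}
For every $K$, every waveform $s$ and every stationary Gaussian noise,
\begin{equation}
\Pfa\leq\Lambda\left(\tfrac89N\tau\right)^{\nu}\qquad\text{whenever}\quad N\tau\geq\tfrac98\;.
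\label{e:main}
\end{equation}
\end{theorem}

The factor $8/9$ cannot be replaced by a number greater than one. For $s=e_0$ and complex white noise, $N=K$ and $\Pfa=(1-\tau)^{K-1}$. This tends to $e^{-x}$ when $K\to\infty$ with $N\tau=x$, and $e^{-x}>\Lambda(ax)$ for any $a>1$ once $x$ is large.

Stationarity gives the variance bound $E|s^*n|^2\leq M\sigma^2=E\|n\|^2/N$, but the theorem does not follow from that bound. If $u$ is a unit vector orthogonal to $s$, the covariance $N^{-1}ss^*+(1-N^{-1})uu^*$ satisfies it with equality. In the complex case this covariance gives
\[
\Pfa=\frac{1-\tau}{1-\tau+(N-1)\tau}\;,
\]
which for small $\tau$ decays only like $1/(N\tau)$. False alarms are then caused by fading of the denominator of (\ref{e:NMF}). We must show that stationary noise is unlikely to fade in this way while the numerator stays large.

\subsubsection{Exact Term}

As is usual for self-normalized statistics \cite{Pena}, we start from an exponential moment of the numerator and the denominator together. Here it can be computed exactly.

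\begin{lemma}\label{l:mgf}
Let $\gamma>0$ and $A=\gamma\Sigma$. If $\beta(A)<\tau$, then
\begin{equation}
\Pfa\leq E\exp\left[\nu\gamma\left(\frac{|s^*n|^2}{\tau}-\|n\|^2\right)\right]
=\left[e^{\LD(A)}\left(1-\frac{\beta(A)}{\tau}\right)\right]^{-\nu}\;.
\label{e:mgf}
\end{equation}
\end{lemma}

\begin{proof}
The exponent is positive whenever a false alarm occurs, which gives the inequality. Write $\sqrt\gamma\,n=A^{1/2}w$, where $w$ has density proportional to $e^{-\nu\|w\|^2}$. The expectation is a Gaussian integral with matrix $R-\tau^{-1}A^{1/2}ss^*A^{1/2}$. Since $s^*A^{1/2}R^{-1}A^{1/2}s=\beta(A)<\tau$, this matrix is positive definite and has determinant $e^{\LD(A)}(1-\beta(A)/\tau)$.
\end{proof}

The function $\gamma\mapsto\LD(\gamma\Sigma)$ increases continuously from $0$ to $\infty$, so we may prescribe any positive value for $\LD(A)$. It remains to bound $\beta(A)$ in terms of $\LD(A)$.

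\subsubsection{Bound for an Arbitrary Waveform}

If $A$ is circulant with eigenvalues $a_k$, diagonalization gives $N\beta(A)\leq\sum_ka_k/(1+a_k)\leq\LD(A)$. A Toeplitz matrix cannot be replaced by a circulant one here, since the error is not controlled for spectra with unresolved lines and unbounded dynamic range. The following inequality holds nevertheless.

\begin{proposition}\label{p:toeplitz}
For every positive semidefinite $K\times K$ Toeplitz matrix $A$ and every $s\in\C^K$,
\begin{equation}
s^*A(I+A)^{-1}s\leq\frac98\cdot\frac{\max_\theta|\hat s(\theta)|^2}{K}\,\ln\det(I+A)\;.
\label{e:toeplitz}
\end{equation}
\end{proposition}

We use the Gohberg--Semencul formula \cite{Gohberg}. Let $R$ be a positive definite Toeplitz matrix, let $v=R^{-1}e_0$ and $p=v_0$, and let $w=(0,\bar v_{K-1},\ldots,\bar v_1)$. Then
\begin{equation}
pR^{-1}=L(v)L(v)^*-L(w)L(w)^*\;,
\label{e:GS}
\end{equation}
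where $L(v)$ is the lower triangular Toeplitz matrix with first column $v$.

\begin{proof}[Proof of Proposition~\ref{p:toeplitz}]
We may assume $\|s\|=1$ and $A\neq0$. Let $v$ and $p$ be as above for $R=I+A$. Since $Ae_0\neq0$, we have $0<p<1$. Vectors are extended by zero to all integer indices.

\textit{Step 1: completing the waveform.} The trigonometric polynomial $M-|\hat s|^2$ is nonnegative and has degree at most $K-1$. By the Fej\'er--Riesz theorem \cite{Grenander}, it equals $|\hat r|^2$ for some $r\in\C^K$. Denote the conjugate reversal of $f\in\C^K$ by $f^\sharp$, so that $f^\sharp_k=\bar f_{K-1-k}$. Let $f^1,\ldots,f^4$ be the vectors $s,r,s^\sharp,r^\sharp$, each divided by $\sqrt{2M}$. We claim that, for all $\theta$,
\begin{equation}
\sum_{l=1}^4|\hat f^l|^2=1\;,\qquad
\sum_{l=1}^4\overline{\hat f^l}\;\frac{d\hat f^l}{d\theta}=-\ii\,\frac{K-1}{2}\;.
\label{e:complete}
\end{equation}
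The transform of $f^\sharp$ is $e^{-\ii(K-1)\theta}\overline{\hat f}$, which gives the first identity. It also shows that a pair $f,f^\sharp$ contributes $\frac{d}{d\theta}|\hat f|^2-\ii(K-1)|\hat f|^2$ to the second sum. The second identity follows since $|\hat f^1|^2+|\hat f^2|^2=\frac12$. Thus the four waveforms together have a flat spectrum and the same mean delay at every frequency.

Reversing the order of the rows and of the columns turns $R$ into $\bar R$, and hence $B$ into $\bar B$. So $s^\sharp$ and $s$ give the same value of the quadratic form of $B$. Since $B$ is positive semidefinite and $\sum_l\|f^l\|^2=1$,
\begin{equation}
\frac{\beta(A)}{M}\leq\sum_l(f^l)^*Bf^l=1-\sum_l(f^l)^*R^{-1}f^l\;.
\label{e:step1}
\end{equation}

\textit{Step 2: reduction to the first column of $R^{-1}$.} For $\xi\in\C^K$ and an integer lag $j$, define the correlation energy
\[
\omega_j(\xi)=\sum_{l=1}^4\Big|\sum_k\bar f^l_k\,\xi_{k+j}\Big|^2\;.
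\]
As a sequence in $j$, the inner sum has transform $\overline{\hat f^l}\,\hat\xi$. For a finite sequence $g$ we have $\sum_jj|g_j|^2=\frac{\ii}{2\pi}\int\overline{\hat g}\,\hat g'\,d\theta$. Parseval's identity and (\ref{e:complete}) therefore give
\begin{equation}
\sum_j\omega_j(\xi)=\|\xi\|^2\;,\qquad
\sum_jj\,\omega_j(\xi)=\sum_k\left(k-\frac{K-1}{2}\right)|\xi_k|^2\;.
\label{e:moments}
\end{equation}

For $0\leq m\leq K-1$, entry $m$ of the row $f^*L(v)$ is $\sum_k\bar f_kv_{k-m}$. Entry $m$ of $f^*L(w)$ is the conjugate of $\sum_k\overline{f^\sharp_k}\,v_{k+m+1}$. The four waveforms are permuted by conjugate reversal, so (\ref{e:GS}) yields
\begin{equation}
p\sum_l(f^l)^*R^{-1}f^l=\sum_{j\leq0}\omega_j(v)-\sum_{j\geq1}\omega_j(v)
=\|v\|^2-2\sum_{j\geq1}\omega_j(v)\;.
\label{e:lags}
\end{equation}

Put $\xi=v-pe_0$. For $j\geq1$ the quantity $\omega_j(v)$ does not involve $v_0$, so it equals $\omega_j(\xi)$. Also, $\omega_j(\xi)=0$ for $j<1-K$. By (\ref{e:moments}),
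\[
K\sum_{j\geq1}\omega_j(\xi)\leq\sum_j(j+K-1)\,\omega_j(\xi)
=\frac{K-1}{2}\|\xi\|^2+\sum_kk|v_k|^2\;.
\]
We substitute this into (\ref{e:lags}) and use $\|v\|^2=p^2+\|\xi\|^2$. With $t_m=\sum_{k\geq m}|v_k|^2$, inequality (\ref{e:step1}) becomes
\begin{equation}
\frac{\beta(A)}{M}\leq1-p+\frac{2}{Kp}\sum_kk|v_k|^2
=\frac1K\sum_{m=1}^K\left(1-p+\frac{2t_m}{p}\right)\;.
\label{e:step2}
\end{equation}

\textit{Step 3: the tails of the first column.} Let $R_m$ be the leading $m\times m$ block of $R$. Let $v^{(m)}$ be the first column of $R_m^{-1}$, padded with zeros, and let $p_m$ be its first entry. By Cramer's rule and the Toeplitz structure, $p_m=\det R_{m-1}/\det R_m$, where $\det R_0=1$. Hence
\begin{equation}
\sum_{m=1}^K\ln\frac1{p_m}=\LD(A)\;.
\label{e:chain}
\end{equation}
For $u\in\C^K$, let $\eta(u)=(A^{1/2}u,\ e_0-u)\in\C^{2K}$. Then
\[
\eta(u)^*\eta(u')=u^*Ru'+1-\bar u_0-u'_0\;.
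\]
Since $Rv=e_0$, it follows that
\[
\|\eta(v)\|^2=\eta(v^{(m)})^*\eta(v)=1-p\;,\qquad\|\eta(v^{(m)})\|^2=1-p_m\;.
\]
The second component of $\eta(v^{(m)})$ vanishes at the indices $k\geq m$, where $\eta(v)$ has energy $t_m$. The Cauchy--Schwarz inequality on the remaining coordinates gives $(1-p)^2\leq(1-p_m)(1-p-t_m)$. Therefore
\begin{equation}
p_m\leq p\;,\qquad t_m\leq\frac{(1-p)(p-p_m)}{1-p_m}\;.
\label{e:step3}
\end{equation}

\textit{Step 4: comparison term by term.} Fix $m$ and write $p=e^{-a}$ and $p_m=e^{-a-b}$, with $a>0$ and $b\geq0$. If $b>0$, then (\ref{e:step3}) and $\coth t\geq1/t$ give
\[
\frac{t_m}{p}\leq\frac{(1-e^{-a})(1-e^{-b})}{1-e^{-a-b}}
=\frac{2}{\coth\frac a2+\coth\frac b2}\leq\frac{ab}{a+b}\;.
\]
The final bound also holds if $b=0$, since then $t_m=0$. Consequently,
\[
1-p+\frac{2t_m}{p}\leq a+\frac{2ab}{a+b}
=\frac98(a+b)-\frac{(a-3b)^2}{8(a+b)}\leq\frac98\ln\frac1{p_m}\;.
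\]
Summing over $m$ and using (\ref{e:step2}) and (\ref{e:chain}) proves (\ref{e:toeplitz}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $z=\frac89N\tau$. The case $z=1$ is trivial. For $z>1$, choose $\gamma$ so that $A=\gamma\Sigma$ has $\LD(A)=z-1$. Proposition~\ref{p:toeplitz} gives $\beta(A)\leq\tau(z-1)/z$. The right side of (\ref{e:mgf}) is then at most $(ze^{1-z})^\nu$.
\end{proof}

\subsubsection{Single-Sample Reference}

When $s=e_j$, the NMF compares one sample with the mean power in the buffer. Applied to the output of a time-invariant filter, such as a sliding matched filter, this is the cell-averaging detector \cite{Finn}, with the tested cell included in the average and no guard cells. Here the factor $9/8$ can be removed, wherever the tested cell lies.

\begin{proposition}\label{p:diag}
For every positive semidefinite $K\times K$ Toeplitz matrix $A$ and every index $j$, we have $KB_{jj}\leq\LD(A)$.
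\end{proposition}

\begin{proof}
Assume $A\neq0$. For $j=0$, (\ref{e:chain}) and (\ref{e:step3}) give $B_{00}=1-p\leq\ln(1/p)\leq\LD(A)/K$. The case $j=K-1$ follows by reversal.

For the other indices, let $m_1=j$ and $m_2=K-1-j$ be the numbers of samples before and after $j$, and put $\lambda_i=m_i/(K-1)$, so that $\lambda_1+\lambda_2=1$. For $i=1,2$ define
\[
a_i=\min_u\left\{\lambda_i^{-1}\|A^{1/2}(e_j-u)\|^2+\|u\|^2\right\}>0\;,
\]
where $u$ is supported before $j$ if $i=1$ and after $j$ if $i=2$. Let $u^i$ be the minimizer.

We first bound $B_{jj}$ by $a_1$ and $a_2$. Completing the square shows that
\[
B_{jj}=\min_{u\in\C^K}\left\{\|A^{1/2}(e_j-u)\|^2+\|u\|^2\right\}\;.
\]
Take $u=c_1u^1+c_2u^2+(1-c_1-c_2)e_j$ with real $c_1,c_2$. The three terms have disjoint supports, and $e_j-u=c_1(e_j-u^1)+c_2(e_j-u^2)$. Since $\|g_1+g_2\|^2\leq\|g_1\|^2/\lambda_1+\|g_2\|^2/\lambda_2$ for any two vectors, we obtain
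\[
B_{jj}\leq\min_{c_1,c_2}\left\{c_1^2a_1+c_2^2a_2+(1-c_1-c_2)^2\right\}
=\left(1+\frac1{a_1}+\frac1{a_2}\right)^{-1}\;.
\]
Put $\ell_i=\ln(1+a_i)$. The inequality $\ln(1+a)\geq2a/(2+a)$ says that $1/\ell_i\leq1/a_i+1/2$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}
B_{jj}\leq\left(\frac1{\ell_1}+\frac1{\ell_2}\right)^{-1}\leq\lambda_1^2\ell_1+\lambda_2^2\ell_2\;.
\label{e:diag1}
\end{equation}

Next we bound the determinant from below. For a stationary sequence with covariance $I+A/\lambda_i$, the number $1+a_i$ is the error variance in predicting one sample from the $m_i$ adjacent samples on one side. Prediction errors do not increase with the number of predictors. The determinant of a block of $m_i$ consecutive samples is the product of the errors with $0,\ldots,m_i-1$ predictors, so its logarithm is at least $m_i\ell_i$.

Let $h_k=A^{1/2}e_k$, and let $G_1$ and $G_2$ be the sums of $h_kh_k^*$ over $k<j$ and over $k>j$. By the identity $\det(I+HH^*)=\det(I+H^*H)$, the determinant just considered equals $\det(I+G_i/\lambda_i)$. In the same way, the matrix $R'$ obtained from $R$ by deleting row and column $j$ has determinant $\det(I+G_1+G_2)$. Concavity of $\ln\det$ and (\ref{e:diag1}) give
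\[
\ln\det R'\geq\sum_{i=1}^2\lambda_i\ln\det\left(I+\frac{G_i}{\lambda_i}\right)
\geq(K-1)\sum_{i=1}^2\lambda_i^2\ell_i\geq(K-1)B_{jj}\;.
\]
Finally, $\det R'/\det R=(R^{-1})_{jj}=1-B_{jj}$, so $\LD(A)\geq\ln\det R'+B_{jj}\geq KB_{jj}$.
\end{proof}

Using Proposition~\ref{p:diag} in place of Proposition~\ref{p:toeplitz} in the proof of Theorem~\ref{t:main} gives the following.

\begin{theorem}\label{t:cell}
For every stationary Gaussian noise, every $K$, every index $j$ in the buffer and every $x\geq1$,
\begin{equation}
P\left(|n_j|^2>\frac xK\sum_{k=0}^{K-1}|n_k|^2\right)\leq\Lambda(x)^\nu\;.
\label{e:cell}
\end{equation}
\end{theorem}

\subsubsection{Chirps in the Large-$N$ Limit}

Over a narrow band, a long chirp acts as a pure delay, that is, as a single-sample reference. This allows us to transfer Proposition~\ref{p:diag} to chirps. Let $\psi=\hat s/\sqrt M$. For $\Delta\geq1$, define
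\begin{equation}
\varepsilon_K(\Delta)=\sup_J\ \min_{0\leq j<K,\ |d|\leq1}\ \sup_{\theta\in J}\left|\psi(\theta)-d\,e^{-\ii j\theta}\right|\;,
\label{e:llp}
\end{equation}
where $J$ runs over the arcs of length at most $2\pi\Delta/K$, $j$ is an integer and $d$ is complex. We say that a sequence of waveforms, indexed by $K$, has \textit{locally linear phase} if $\varepsilon_K(\Delta)\to0$ as $K\to\infty$ for every fixed $\Delta$. In \ref{sec:appendix} we verify this property for the linear frequency modulation (LFM) chirp
\begin{equation}
s_k=K^{-1/2}e^{\ii\pi\kappa k^2/K}\;,
\label{e:lfm}
\end{equation}
which sweeps a fixed fraction $\kappa\in(0,1)$ of the sampled band.

\begin{theorem}\label{t:chirp}
Consider complex signals and a sequence of waveforms with locally linear phase. Let $P_K(x)$ be the supremum of $\Pfa$ over all stationary Gaussian noises at the threshold $\tau=x/N$. Then, for every fixed $x>1$,
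\begin{equation}
e^{-x}\leq\liminf_{K\to\infty}P_K(x)\leq\limsup_{K\to\infty}P_K(x)\leq xe^{1-x}\;.
\label{e:chirp}
\end{equation}
\end{theorem}

\begin{proof}
Fix $\Delta\geq1$, let $K\geq\Delta$, and write $\varepsilon=\varepsilon_K(\Delta)$.

\textit{Upper bound.} Given $\Sigma$, choose $A=\gamma\Sigma$ with $\LD(A)=x-1$. Then $\tr A\leq\det R\leq C$, where $C=e^x$. By Carath\'eodory's representation \cite{Grenander},
\[
A_{kl}=\frac1K\int e^{\ii(k-l)\theta}\,d\mu(\theta)
\]
for a finitely supported positive measure $\mu$, whose mass is $\tr A\leq C$. Define $V:\C^K\to L^2(\mu)$ by $Vf=K^{-1/2}\hat f$, and put $G=VV^*$. Since $A=V^*V$,
\[
N\beta(A)=\langle\psi,(I+G)^{-1}\psi\rangle\;,\qquad\LD(A)=\ln\det(I+G)\;.
\]
The operator $G$ has kernel $D(\theta-\theta')$, where $D(t)=K^{-1}\sum_{k=0}^{K-1}e^{-\ii kt}$. For $0<t\leq\pi$ we have $|D(t)|\leq\min\{1,\pi/(Kt)\}$, and so $t|D(t)|^2\leq\pi/K$.

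Divide the circle into $m=\lceil K/\Delta\rceil\leq2K/\Delta$ equal arcs, with a uniformly random offset. Let $G'$ be the block diagonal part of $G$ with respect to these arcs. Two frequencies at distance $t$ fall in different arcs with probability at most $mt/(2\pi)$. In the Hilbert--Schmidt norm we thus have
\[
E\|G-G'\|_{\mathrm{HS}}^2\leq C^2\,\frac{m}{2K}\leq\frac{C^2}{\Delta}\;.
\]
Fix an offset for which $\|G-G'\|_{\mathrm{HS}}\leq C\Delta^{-1/2}$.

On each arc, approximate $\psi$ by a function $d\,e^{-\ii j\theta}$ as in (\ref{e:llp}), and call the resulting function $\psi_1$. Both $\psi$ and $\psi_1$ have norm at most $\sqrt C$, and their difference has norm at most $\varepsilon\sqrt C$. Also $\|(I+G)^{-1}-(I+G')^{-1}\|\leq\|G-G'\|$. Hence
\[
N\beta(A)\leq\langle\psi_1,(I+G')^{-1}\psi_1\rangle+C^2\Delta^{-1/2}+2C\varepsilon\;.
\]
The block $G_J$ of $G'$ arises from the restriction of $\mu$ to the arc $J$, which also defines a positive semidefinite Toeplitz matrix. For that matrix, Proposition~\ref{p:diag} reads
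\[
\langle e^{-\ii j\theta},(I+G_J)^{-1}e^{-\ii j\theta}\rangle\leq\ln\det(I+G_J)\;.
\]
Summing over the arcs gives $\langle\psi_1,(I+G')^{-1}\psi_1\rangle\leq\ln\det(I+G')$. By concavity, and since $\tr G'=\tr G$,
\begin{align*}
\ln\det(I+G')-\LD(A)&\leq\tr\left[(I+G)^{-1}(G'-G)\right]\\
&=\tr\left[G(I+G)^{-1}(G-G')\right]\leq C^2\Delta^{-1/2}\;.
\end{align*}
Altogether $N\beta(A)\leq x-1+\delta$, where $\delta=2C^2\Delta^{-1/2}+2C\varepsilon$ does not depend on $\Sigma$. If $\delta<1$, Lemma~\ref{l:mgf} gives $P_K(x)\leq xe^{1-x}/(1-\delta)$. Let $K\to\infty$ and then $\Delta\to\infty$.

\textit{Lower bound.} Take noise of unit power whose spectrum is uniform on an arc of length $2\pi\Delta/K$ that contains a peak of $|\psi|$. On this arc $|\psi|\geq1-2\varepsilon$. For $\varepsilon<\frac12$, the variable $|s^*n|^2/M$ is therefore exponential with mean at least $(1-2\varepsilon)^2$. The eigenvalues of $\Sigma$ are at most $K/\Delta$ and sum to $K$, so $\|n\|^2/K$ has mean one and variance at most $1/\Delta$. A false alarm occurs when $|s^*n|^2/M>x\|n\|^2/K$. By Chebyshev's inequality, for any $t>0$,
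\[
P_K(x)\geq\exp\left(-\frac{x(1+t)}{(1-2\varepsilon)^2}\right)-\frac1{\Delta t^2}\;.
\]
Let $K\to\infty$, then $\Delta\to\infty$, and finally $t\to0$.
\end{proof}

\subsection{Probability of Detection}\label{sec:pd}

A guarantee on detection must involve the noise power, but it need not involve the shape of the spectrum. Define
\begin{equation}
\rho=\frac{|c|^2}{M\sigma^2}=N\cdot\frac{|c|^2/K}{\sigma^2}\;,\qquad
b=\sqrt{\frac{(N-1)\tau}{1-\tau}}\;.
\label{e:rho}
\end{equation}
Thus $\rho$ is the input signal-to-noise ratio multiplied by the time-bandwidth product.

\begin{theorem}\label{t:pd}
Let $0<\tau\leq1-1/N$ and $\rho\geq(1+b)^2$. For every waveform and every stationary Gaussian noise of power $\sigma^2$,
\begin{equation}
P_D\geq1-\Lambda\left(\frac{\rho}{(1+b)^2}\right)^{\nu}\;.
\label{e:pd}
\end{equation}
For complex signals, the exponent is attained as $\rho\to\infty$ by a single spectral line at the peak of $|\hat s|$.
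\end{theorem}

\begin{proof}
Let $n_\perp$ be the component of $n$ orthogonal to $s$, and let $h=\sqrt{\tau/(1-\tau)}$. A miss occurs exactly when $|c+s^*n|\leq h\|n_\perp\|$. This implies $|c|\leq X_1+X_2$, where $X_1=|s^*n|$ and $X_2=h\|n_\perp\|$.

Put $a_i=(EX_i^2)^{1/2}$. We have $a_1^2=m\sigma^2$ for some $m\leq M$, and $a_2^2=h^2(K-m)\sigma^2$. The function $\sqrt m+h\sqrt{K-m}$ increases for $m\leq K(1-\tau)$, and $M\leq K(1-\tau)$ by assumption. Hence $a_1+a_2\leq\sigma\sqrt M(1+b)$. By the Cauchy--Schwarz inequality,
\[
(X_1+X_2)^2\leq(a_1+a_2)^2Q\;,\qquad Q=\frac{X_1^2/a_1+X_2^2/a_2}{a_1+a_2}\;,
\]
where a term with $a_i=0$ is omitted. A miss therefore implies $Q\geq z$, with $z=\rho/(1+b)^2$.

The variable $Q$ is a positive semidefinite quadratic form in a standard Gaussian vector, with eigenvalues $q_k$ that sum to $EQ=1$. For $0\leq\lambda<1$,
\[
Ee^{\nu\lambda Q}=\prod_k(1-\lambda q_k)^{-\nu}\leq(1-\lambda)^{-\nu}\;.
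\]
Markov's inequality with $\lambda=1-1/z$ gives (\ref{e:pd}).

For the last assertion, let $n_k=\sigma\zeta e^{\ii k\theta_0}$, where $\zeta$ is standard complex Gaussian and $|\hat s(\theta_0)|^2=M$. After a rotation of $\zeta$, a miss is the event $|\sqrt\rho+\zeta|\leq b|\zeta|$. This is the dilation by $\sqrt\rho$ of a fixed closed set. The point of that set nearest the origin is $-1/(1+b)$, and it is a limit of interior points. Hence $\rho^{-1}\ln(1-P_D)\to-(1+b)^{-2}$.
\end{proof}

Theorems~\ref{t:main} and~\ref{t:pd} give a guaranteed ROC by inverting one scalar function. For $0<\alpha<1$, let $z_\alpha>1$ solve
\begin{equation}
z_\alpha-1-\ln z_\alpha=\frac1\nu\ln\frac1\alpha\;.
\label{e:zalpha}
\end{equation}
If $N\geq1+\frac98z_\alpha$, the choices
\begin{equation}
\tau=\frac{9z_\alpha}{8N}\;,\qquad\rho\geq(1+b)^2z_{\alpha'}
\label{e:roc}
\end{equation}
ensure $\Pfa\leq\alpha$ and $P_D\geq1-\alpha'$ for every noise spectrum. In the real case, the same $\tau$ gives the explicit critical value $\sqrt{(K-1)\tau/(1-\tau)}$ for the two-sided least squares $t$ test in a regression on $s$ alone, valid for all stationary Gaussian errors.

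\section{Performance Evaluation}\label{sec:performance}

We now compare the threshold (\ref{e:roc}) with the white-noise threshold and with the best possible one, and then consider noise outside the model of Section~\ref{sec:model}. The section concerns complex signals. All numbers are evaluations of the formulas, and no simulations are used.

\subsection{Detection Thresholds}\label{sec:thresholds}

By Theorem~\ref{t:chirp}, no fixed value of $N\tau$ below $\ln(1/\alpha)$ is valid for long chirps under all spectra. Table~\ref{l:thresholds} compares this lower limit with (\ref{e:roc}). At $\alpha=10^{-4}$ the gap is below 2~dB. It tends to $10\log_{10}(9/8)\approx0.51$~dB as $\alpha\to0$. For long chirps, Theorem~\ref{t:chirp} allows any fixed value above $z_\alpha$, and the corresponding gap tends to zero. All entries of the table can be used once $N\geq27$, which covers the range $N>50$ considered in \cite{Diamant}.

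\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline\hline
Target $\alpha$ & Lower limit & Long chirps & Any waveform & Gap between columns\\
 & $\ln(1/\alpha)$ & $z_\alpha$ & $\frac98z_\alpha$ & 2 and 4 [dB]\\
\hline
$10^{-2}$ & 4.60 & 7.64 & 8.60 & 2.7\\
$10^{-4}$ & 9.21 & 12.76 & 14.36 & 1.9\\
$10^{-6}$ & 13.81 & 17.69 & 19.90 & 1.6\\
$10^{-8}$ & 18.42 & 22.54 & 25.36 & 1.4\\
\hline
\end{tabular}
\caption{Values of $N\tau$ for complex signals. The lower limit is rounded down and the thresholds are rounded up.}
\label{l:thresholds}
\end{table}

The bandwidth in $N$ must be the noise-equivalent one. The nominal time-bandwidth product of the chirp (\ref{e:lfm}) is $N_0=\kappa K$. Its spectrum overshoots near the band edges, and \ref{sec:appendix} shows that $N_0/N\to\Phi\approx1.370$. For noise that is white over the swept band, the usual large-$N_0$ threshold is $\tau=\ln(1/\alpha)/N_0$. By Theorem~\ref{t:chirp}, the worst-case false alarm probability at this threshold is asymptotically at least $\alpha^{1/\Phi}$. For $\alpha=10^{-4}$ this is $1.2\cdot10^{-3}$. The white-noise threshold is therefore not valid for all spectra. The robustness observed in \cite{Diamant} does extend to all stationary Gaussian noise once the threshold is raised as in (\ref{e:roc}).

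\subsection{Departures from the Noise Model}\label{sec:mismatch}

The spectral lines of a Gaussian process have Rayleigh amplitudes. A carrier of fixed amplitude, as tested in \cite{Diamant}, is outside this model, but it leaves the exponent of the bound unchanged.

\begin{proposition}\label{p:tone}
Let $y_k=n_k+\zeta e^{\ii k\theta}$, where $n$ is complex stationary Gaussian noise, and the amplitude $\zeta\in\C$ and the frequency $\theta$ are arbitrary. If $z=\frac89N\tau\geq4$, then $\Pfa\leq z(z-1)e^{2-z}$.
\end{proposition}

\begin{proof}
The NMF is invariant to scale, so we may assume that the covariance $A$ of $n$ satisfies $\LD(A)=z-2-\ln z$, which is positive. Let $u_k=e^{\ii k\theta}$ and $d=|u^*R^{-1}s|^2/(u^*R^{-1}u)$. The matrix $A'=A+(z-1)uu^*/(u^*R^{-1}u)$ is positive semidefinite and Toeplitz. The rank-one update formulas give $\LD(A')=z-2$ and $\beta(A')=\beta(A)+d(z-1)/z$. Applying Proposition~\ref{p:toeplitz} to $A'$,
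\[
\beta(A)+d\leq\frac{z}{z-1}\,\beta(A')\leq\tau\,\frac{z-2}{z-1}\;.
\]
For $\lambda\in\C$, Gaussian integration and then maximization over $\zeta$ give
\begin{align*}
Ee^{2\mathrm{Re}(\bar\lambda s^*y)-\|y\|^2}
&=e^{-\LD(A)}\exp\left(|\lambda|^2-(\zeta u-\lambda s)^*R^{-1}(\zeta u-\lambda s)\right)\\
&\leq e^{-\LD(A)}\exp\left(|\lambda|^2(\beta(A)+d)\right)\;.
\end{align*}
Average over a circular Gaussian $\lambda$ of variance $1/\tau$. The left side becomes $E\exp(|s^*y|^2/\tau-\|y\|^2)$, which is at least $\Pfa$. The right side becomes at most $e^{-\LD(A)}(z-1)=z(z-1)e^{2-z}$.
\end{proof}

For example, $N\tau=18.9$ ensures $\Pfa\leq10^{-4}$ for any stationary Gaussian noise together with one carrier of any strength and frequency.

Since (\ref{e:main}) does not involve $\Sigma$, it also holds, by conditioning, when the level and the spectrum of the noise are drawn at random for each buffer. This includes compound-Gaussian noise with a texture that is constant over the buffer. The bound also survives any time-invariant prefilter chosen independently of the tested noise, with $N$ computed from the reference actually used. A whitening filter estimated from outdated data may thus reduce $P_D$, but it cannot invalidate the threshold.

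Stationarity without the Gaussian assumption is not enough. If the noise repeats $s$ periodically, with a uniformly random offset and phase, then it is stationary and $\NMF=1$ with probability at least $1/K$. Our results also give no guarantee against impulsive transients within the buffer.

\section{Conclusions}\label{sec:conclusions}

We showed that the NMF has a detection threshold that depends only on the time-bandwidth product and the target false alarm probability, and that is valid for every waveform and every stationary Gaussian noise. It requires neither training data nor whitening. The false alarm exponent in (\ref{e:main}) is within a factor $9/8$ of the best possible for a bound in terms of $N\tau$. The best exponent was obtained for the cell-averaging detector (\ref{e:cell}) and, asymptotically, for complex LFM chirps (\ref{e:chirp}). Together with (\ref{e:pd}), the main bound gives an ROC that holds for all noise spectra of a given power. Two questions remain open: whether the constant $9/8$ in (\ref{e:toeplitz}) can be replaced by one, and how far the factor $z$ in $\Lambda(z)$ can be reduced.

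\appendix

\section{Spectrum of an LFM Chirp}\label{sec:appendix}

We prove that the chirp (\ref{e:lfm}) has locally linear phase, and we compute its spectral peak. Implied constants depend only on $\kappa$. For $|\theta-\pi\kappa|\leq\pi$, which covers a full period, write
\[
\hat s(\theta)=K^{-1/2}\sum_{k=0}^{K-1}e^{\ii\varphi(k)}\;,\qquad
\varphi(t)=\frac{\pi\kappa t^2}{K}-\theta t\;.
\]
Then $\varphi'(t)=2\pi\kappa(t-t_0)/K$, where $t_0=\theta K/(2\pi\kappa)$. On $[0,K]$ this derivative is monotone and $|\varphi'|\leq\pi(1+\kappa)<2\pi$. Under these two conditions, van der Corput's lemma \cite[Lemma~4.8]{Titchmarsh} states that the sum of $e^{\ii\varphi(k)}$ over any subinterval equals the corresponding integral up to $O(1)$. If the subinterval lies at distance at least $L/2$ from $t_0$, where $1\leq L\leq K$, integration by parts then bounds the sum by $O(K/L)$.

Let $j$ be the index in $\{0,\ldots,K-1\}$ nearest to $t_0$, and let $|\delta|\leq2\pi\Delta/K$. We have
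\[
\hat s(\theta+\delta)e^{\ii j\delta}-\hat s(\theta)
=K^{-1/2}\sum_ke^{\ii\varphi(k)}\left(e^{-\ii(k-j)\delta}-1\right)\;.
\]
The terms with $|k-j|\leq L$ contribute $O(\Delta L^2K^{-3/2})$. The remaining indices form at most two intervals at distance at least $L/2$ from $t_0$. The factor in parentheses is bounded by $2$ and has total variation $O(\Delta)$, so by partial summation these intervals contribute $O(\Delta K^{1/2}/L)$. Taking $L=K^{2/3}$ bounds the whole expression by $O(\Delta K^{-1/6})$. Since $M\geq1$, the choice $d=\psi(\theta)e^{\ii j\theta}$ in (\ref{e:llp}) gives
\begin{equation}
\varepsilon_K(\Delta)=O\left(\Delta K^{-1/6}\right)\;.
\end{equation}

For the peak, replace the full sum by its integral and substitute $u=(t-t_0)\sqrt{\kappa/K}$. With $u_0=-t_0\sqrt{\kappa/K}$,
\[
\sqrt\kappa\,|\hat s(\theta)|=\left|\int_{u_0}^{u_0+\sqrt{\kappa K}}e^{\ii\pi u^2}du\right|+O\left(K^{-1/2}\right)\;.
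\]
Either the upper limit is at least $\frac12\sqrt{\kappa K}$ or the lower limit is at most $-\frac12\sqrt{\kappa K}$. Moving that limit to infinity changes the integral by $O(K^{-1/2})$. The integrand is even, and for large $K$ the values of $u_0$ cover any fixed bounded interval. Therefore
\begin{equation}
\frac{N_0}{N}=\kappa M\longrightarrow\Phi=\max_{u_0\in\mathbb R}\left|\int_{u_0}^\infty e^{\ii\pi u^2}du\right|^2\;.
\end{equation}
This is the intensity of the first bright fringe in Fresnel diffraction at a straight edge \cite{Born}, and its value is $\Phi\approx1.370$.

\end{document}
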